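# Flux Spectrum of Chaotic and Disordered Rings: Exact Eigenvalue Statistics of Isotropic Transfer Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using harmonic analysis on the group of transfer matrices, we study the Aharonov–Bohm fluxes at which a level of an $n$-channel ring crosses the Fermi energy. They are the phases of the unimodular eigenvalues of the transfer matrix. For every isotropic ensemble with a density, in the classes $\beta=1,2,4$ (with $n$ even for $\beta=4$), we calculate the joint distribution of all eigenvalues and crossing directions. We then treat chaotic cavities with ideal contacts, DMPK wires of any length, and their series combinations. Their crossings form a Pfaffian point process with an explicit kernel, for all $n$ if $\beta=2$ and for even $n$ if $\beta=1,4$. For $\beta=2,4$, their eigenvalue moduli are distributed as independent variables. For $\beta=2$, we obtain the flux autocorrelation function of the level current in closed form, and we show that cavities and wires have the same correlation functions of all orders in the metallic limit.

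---

Interference makes the properties of a small conductor fluctuate when a magnetic flux is varied. Gossiaux, Pluhař and Weidenmüller [1] asked for the generic form of these fluctuations when there are few channels. They expanded the conductance autocorrelation function of a chaotic billiard for small field differences and found evidence of non-analytic behavior. Their calculation has three restrictions. It compares only two fields, it requires time-reversal symmetry to be fully broken, and it treats the conductor as zero-dimensional.

In the present paper, we remove all three restrictions for a related observable. We join the two leads to form a ring, and ask at which values of the enclosed flux a level crosses the Fermi energy. We call these values the flux spectrum. They are the resonance positions seen by a weakly coupled probe. They are also the Bloch wave numbers of the periodically repeated conductor [2]. Finding them is the eigenvalue problem of the transfer matrix.

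Several aspects of this problem have been studied. Parametric two-point functions of levels are known in the zero-dimensional limit [3]. The mean number of propagating Bloch modes has been estimated semiclassically [4], and the single-channel ring is treated in Ref. [5]. The multichannel theory of Dorokhov, Mello, Pereyra and Kumar (DMPK) [6,7] concerns the *singular values* of the transfer matrix. So do its exact solution for $\beta=2$ [8] and the recent work [9]. To our knowledge, the joint distribution of the *eigenvalues* has not been given for several channels.

We find this distribution, and some of its consequences are very simple. Take an $n$-channel DMPK wire with $\beta=2$, whose length is $\tau$ localization lengths. The number $\mathcal N$ of right-moving Bloch modes then obeys

$$\overline{z^{\mathcal N}}=\prod_{j=1}^n\Big[1+(z-1)\,\mathrm{erfc}\big((2j-1)\sqrt{\tau/2}\,\big)\Big]$$

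for all $n$ and $\tau$, from the ballistic to the localized regime.

Mathematically, we must evaluate orbital integrals. For heat kernels, these were calculated on general reductive groups by Bismut [10], extending Selberg's formula for $SL(2,\mathbb R)$. Bismut's formula suggested the imaginary shifts used below, and it offers another route to Theorem 1 for wires. We give a direct proof for all isotropic ensembles. Section 2.3 is a form of Harish-Chandra's parabolic descent. Kieburg and Kösters [11] related eigenvalues to singular values on $GL(n,\mathbb C)$, where no eigenvalues stick to a curve. Pfaffian structures with eigenvalues on and off a curve occur for real pencils [12] and pseudo-Hermitian matrices [13]. Independent moduli were first found by Kostlan [14] for the Ginibre ensemble.

Section 1 defines the model. The joint distribution is derived in Section 2 and the correlation functions in Section 3. Section 4 contains explicit consequences, and Section 5 the conclusions. An algebraic step is placed in the Appendix.

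## 1. Formulation of the Problem

### 1.1 Physical Assumptions

The transfer matrix $\mathcal M$ at the Fermi energy conserves current,

$$\mathcal M^\dagger\Sigma\mathcal M=\Sigma,\qquad \Sigma=\mathrm{diag}(1_n,-1_n).$$

For $\beta=2$ this is the only condition, and $\mathcal M$ lies in $G=U(n,n)$. If the conductor is invariant under time reversal, then also

$$\mathcal M=\begin{pmatrix}a&b\\ \pm b^*&a^*\end{pmatrix}.$$

The upper sign gives $\beta=1$ and $G\cong Sp(2n,\mathbb R)$. The lower sign gives $\beta=4$ and $G=SO^*(2n)$; here $n$ includes spin and is always taken even. In these two classes only the enclosed flux breaks time-reversal symmetry, so the crossover to the unitary class is part of the problem.

Let $K\subset G$ be the compact subgroup of block-diagonal matrices, with normalized Haar measure $du$. We assume throughout that $\mathcal M$ is *isotropic*: it has a density with respect to Haar measure on $G$ which is invariant under left and right multiplication by $K$. A bar denotes the ensemble average.

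Let $\varphi/2\pi$ be the flux in units of the flux quantum. The ring has a level at the Fermi energy when $\mathcal Mv=e^{i\varphi}v$ for some $v\ne0$. The sign $\sigma$ of the current $v^\dagger\Sigma v$ gives the direction of the crossing.

### 1.2 The Abel Transform

We use standard facts from Ref. [15], Chapter IV. Put $r=n$ for $\beta=1,2$ and $r=n/2$ for $\beta=4$, and let

$$\rho_j=1+\beta(j-1),\qquad j=1,\dots,r.$$

In the Iwasawa decomposition $G=KAN$, the $A$-component of $g$ has eigenvalues $e^{\pm x_j(g)}$, each twice for $\beta=4$. The spherical functions are

$$\Phi_\ell(g)=\int_Ke^{(\ell-\rho)\cdot x(gu)}\,du .$$

They are invariant under permutations and sign changes of the $\ell_j$, and are bounded by one for imaginary $\ell$. They obey $\int_K\Phi_\ell(gug')\,du=\Phi_\ell(g)\Phi_\ell(g')$, and their Laplace eigenvalue is $\ell^2-\rho^2$.

We write the probability density of $x(\mathcal M)$ as $e^{\rho\cdot x}\mathcal A(x)$. This defines the Abel transform $\mathcal A$, and

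$$\overline{\Phi_\ell(\mathcal M)}=\int e^{\ell\cdot x}\mathcal A(x)\,dx. \tag{1}$$

Thus $\mathcal A$ is integrable, and invariant under permutations and sign changes.

### 1.3 Wires and Cavities

We say that the ensemble *has weight* $w$ if

$$\mathcal A(x)=\prod_{j=1}^r\frac{w(x_j)}{h_{\rho_j}},\qquad h_m=\int e^{mx}w(x)\,dx. \tag{2}$$

Here $w$ is a continuous even probability density which is $O(e^{-c|x|})$ for some $c>\rho_r$. We also put

$$q_m=\int e^{-m|x|}w(x)\,dx,\qquad p_m=q_m/h_m .$$

Write the $r$ distinct transmission eigenvalues as $T_j=\cosh^{-2}\lambda_j$. Haar measure has the radial density

$$J=\prod_{i<j}|\sinh^2\lambda_i-\sinh^2\lambda_j|^\beta\prod_j\sinh2\lambda_j .$$

*Wires.* For length $L$ and mean free path $l$, put $\tau=L/[(\beta r+2-\beta)l]$. The DMPK equation [7] is the radial heat equation $\partial_\tau P=\frac12\sum_j\partial_jJ\partial_j(P/J)$, started at $\lambda=0$. Hence $\overline{\Phi_\ell}=e^{\tau(\ell^2-\rho^2)/2}$. By Eq. (1), the wire has weight

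$$w(x)=\frac{e^{-x^2/2\tau}}{\sqrt{2\pi\tau}},\qquad h_m=e^{m^2\tau/2},\qquad p_m=\mathrm{erfc}\big(m\sqrt{\tau/2}\,\big). \tag{3}$$

*Cavities.* For a cavity with ideal contacts, the scattering matrix belongs to a circular ensemble. The $T_j$ have density proportional to $\prod|T_i-T_j|^\beta\prod T_j^{\beta/2-1}$ [7]. Relative to Haar measure this is $\prod T_j^\kappa$, with $\kappa=\rho_r+\beta/2$. For $\kappa>\rho_r$ and imaginary $\ell$, the formula of Berezin, Unterberger and Upmeier [16] states that

$$\int_G\Phi_\ell\prod_jT_j^\kappa\,dg\;\propto\;\prod_j\Gamma\Big(\kappa-\frac{\rho_r+\ell_j}2\Big)\Gamma\Big(\kappa-\frac{\rho_r-\ell_j}2\Big).$$

By Euler's beta integral, the cavity has weight

$$w(x)\propto(\cosh x)^{-\beta r-1}. \tag{4}$$

*Series combinations.* For independent conductors in series, the averages (1) multiply. The weights are therefore convolved, and Eq. (2) holds again.

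## 2. Parametrization by Eigenvalues

### 2.1 Angles

The eigenvalues of $\mathcal M$ are almost surely distinct. Their set is invariant under $z\to1/z^*$, and eigenvectors for $z,z'$ are $\Sigma$-orthogonal unless $z^*z'=1$. A simple unimodular eigenvalue therefore has nonzero current. Under small perturbations it stays unimodular and keeps its sign $\sigma$. For $\beta=1,4$, time reversal maps $z$ to $z^*$ and reverses the current.

For $\beta=2$ we write the eigenvalues as $e^{i\phi_j}$, with $d=2n$ angles. For $\beta=1,4$ we write them as $e^{\pm i\phi_j}$, with $d=n$ angles. We list the angles as

$$\phi=(\theta_1,\dots,\theta_{n_1};\ \eta_1,\dots,\eta_{n_2};\ \zeta_1,\zeta_1^*,\dots,\zeta_{n_3},\zeta^*_{n_3}).$$

- The $\theta_j\in[0,2\pi)$ describe propagating modes. For $\beta=2$ each carries its sign $\sigma_j$. For $\beta=1,4$ we list those with positive current, and the flux spectrum is $\{\pm\theta_j\}$.
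- The $\eta_j\in i\mathbb R_+\cup(\pi+i\mathbb R_+)$ describe real eigenvalues. They occur only for $\beta=1$; for $\beta=4$ a real eigenvalue would be Kramers degenerate.
- The $\zeta_j=\alpha_j+i\xi_j$ have $\xi_j>0$. The range of $\alpha_j$ is $[0,2\pi)$ for $\beta=2$ and $(0,\pi)$ otherwise.

Densities always refer to unordered configurations, with the reference measure

$$\prod\frac{d\theta}{2\pi}\ \prod\frac{|d\eta|}{2}\ \prod\frac{d\alpha\,d\xi}{2\pi}. \tag{5}$$

Put $s(a)=2\sin(a/2)$. The Weyl denominator $\Delta(\phi)$ is

$$\Delta=\begin{cases}\prod_{i<j}s(\phi_i-\phi_j)s(\phi_i+\phi_j)\prod_js(2\phi_j),&\beta=1,\\ \prod_{i<j}s(\phi_i-\phi_j),&\beta=2,\\ \prod_{i<j}s(\phi_i-\phi_j)s(\phi_i+\phi_j),&\beta=4.\end{cases}$$

For a Haar-distributed element of $K$ all angles are real. Their density is $\prod s(\theta_i-\theta_j)^2$, taken over pairs $i<j$ with equal sign of the current. We write this density as $\Delta(\theta)F(\theta)$.

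For even $d$ we have $F=\mathrm{Pf}[t(\theta_i,\theta_j)]$, where $t$ is the value at $x=x'=0$ of

$$\begin{aligned}
t_{x,x'}&=\frac{s(a-a')}{s(a+a')\,s(2a)\,s(2a')},\quad a=\theta+ix,\ a'=\theta'+ix', &&\beta=1,\\
t_x&=\frac{\delta_{\sigma,-\sigma'}}{s(\theta-\theta'+2ix)}, &&\beta=2,\\
t_x&=\frac{s(\theta-\theta')}{s(\theta+\theta'+2ix)}, &&\beta=4.
\end{aligned} \tag{6}$$

For $\beta=2$ this is Cauchy's determinant. For $\beta=1,4$ it is Schur's identity

$$\prod_{i<j}\frac{c_i-c_j}{c_i+c_j}=\mathrm{Pf}\Big[\frac{c_i-c_j}{c_i+c_j}\Big] \tag{7}$$

with $c_j=\tan(\theta_j/2)$. For $x\in\mathbb R^r$ we define $F_x(\theta)=F(\theta+ix)$ if $\beta=1$, and

$$F_x(\theta)=\frac1{2^rr!}\sum_{\pi\in S_{2r}}\mathrm{sgn}\,\pi\prod_{j=1}^rt_{x_j}(\theta_{\pi(2j-1)},\theta_{\pi(2j)})\qquad\text{if }\beta=2,4 .$$

If the eigenvalues are distinct, $F_x(\theta)$ is real analytic in $x$. The Pfaffian expansion shows that it is also bounded in $x$. (For odd $d$, add a variable $c=0$ in Eq. (7).)

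### 2.2 Propagating Modes

We first treat the case where all angles are real. Fix $g\in G$, and let $R(\theta;g)$ be the density of the angles of $ug$ on this event, with $u$ Haar-distributed on $K$. We shall prove that, for distinct eigenvalues,

$$R(\theta;g)=\Delta(\theta)\int_Ke^{-\rho\cdot x(gu)}\,F_{x(gu)}(\theta)\,du. \tag{8}$$

Both sides are invariant under $g\to u_1gu_2$, and the right side is analytic in $g$. We show that the left side is analytic too, and then compare Taylor series at $g=1$.

*Analyticity.* Let $g_\theta\in K$ be the diagonal matrix with angles $\theta$. A matrix with these angles and distinct eigenvalues equals $yg_\theta y^{-1}$, where $y\in G$ is formed from its normalized eigenvectors. Choose a small ball $O$ of angles on which the eigenvalues are distinct and determine $\theta$. The conjugates of the $g_\theta$, $\theta\in O$, form an open set $G_O$, on which $\theta$ is an analytic function. Consider the map

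$$\{(u,g):ug\in G_O\}\longrightarrow O\times G,\qquad (u,g)\mapsto(\theta(ug),g).$$

It is proper. Indeed, $K$ is compact, and a limit of matrices whose angles converge inside $O$ has simple eigenvalues with the same signs $\sigma$.

It is also a submersion. Let $ug=yg_\theta y^{-1}$, and multiply on the left by $e^{Y}$ with $Y$ in the Lie algebra $\mathfrak k$ of $K$. To first order, $i\,\delta\theta$ is given by the diagonal of $y^{-1}Yy$. If these variations did not span all directions, some nonzero diagonal $Y_0\in\mathfrak k$ would obey $\mathrm{tr}(yY_0y^{-1}Y)=0$ for all $Y\in\mathfrak k$. Then $yY_0y^{-1}$ would be Hermitian. Its eigenvalues are imaginary, so it would vanish, a contradiction.

A proper analytic submersion is locally an analytic product with compact fibre, as one sees by integrating analytic horizontal vector fields. Hence the fibre integral $R(\theta;g)$ is analytic on $O\times G$.

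*Taylor series.* We use three results of Harish-Chandra; see Ref. [15], Chapter II, and Ref. [17], Chapters VIII and X. Let $\gamma$ be a symmetric polynomial in the squares of $d$ variables, and let $Z$ be the corresponding bi-invariant differential operator on $G$.

(i) On smooth class functions on $G_O$, $Z$ acts as $\Delta^{-1}\gamma(i\partial_\theta)\Delta$.

(ii) On functions of $x(g)$, $Z$ acts as $e^{-\rho\cdot x}\hat\gamma(\partial_x)e^{\rho\cdot x}$, where

$$\hat\gamma(\ell)=\begin{cases}\gamma(\ell_1,\dots,\ell_r),&\beta=1,\\ \gamma\big(\tfrac{\ell_1}2,-\tfrac{\ell_1}2,\dots,\tfrac{\ell_r}2,-\tfrac{\ell_r}2\big),&\beta=2,\\ \gamma\big(\tfrac{\ell_1+1}2,\tfrac{\ell_1-1}2,\dots,\tfrac{\ell_r+1}2,\tfrac{\ell_r-1}2\big),&\beta=4.\end{cases}$$

(iii) Through their eigenvalues on $\Phi_\ell$, the invariant differential operators on $G/K$ correspond bijectively to the symmetric polynomials in $\ell_1^2,\dots,\ell_r^2$.

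Taking even power sums for $\gamma$, we see that the $\hat\gamma$ exhaust the polynomials in (iii). So the operators $Z$ give all invariant operators on $G/K$.

Let $\psi$ be smooth with compact support in $O$. We regard it as a smooth class function on $G$ which vanishes outside $G_O$. Apply $Z$ at $g=1$ to the identity

$$\int_K\psi(ug)\,du=\int_O\psi(\theta)R(\theta;g)\,\frac{d\theta}{(2\pi)^d}.$$

Using (i), the value $R(\theta;1)=\Delta F$, and integration by parts, we find

$$ZR(\theta;1)=\Delta\,\gamma(i\partial_\theta)F .$$

By (ii), the right side of Eq. (8) gives $\Delta\,\hat\gamma(\partial_x)F_x|_{x=0}$ instead. These two expressions agree, because of the following relations.

- For $\beta=1$, $i\partial_{\theta_j}=\partial_{x_j}$ on $F_x$.
- For $\beta=2$, $(i\partial_\theta,i\partial_{\theta'})=\frac12(\partial_x,-\partial_x)$ on $t_x$.
- For $\beta=4$, split the numerator of $t_x$ into two exponentials. On the two terms, $(i\partial_\theta,i\partial_{\theta'})=\frac12(\partial_x\mp1,\partial_x\pm1)$.

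Since $\gamma$ is symmetric, $\gamma(i\partial_\theta)F_x=\hat\gamma(\partial_x)F_x$ holds term by term.

Every invariant operator on $G/K$ thus gives zero at $g=1$ when applied to the difference of the two sides of Eq. (8). This difference is bi-invariant under $K$. Any derivative at $g=1$ may therefore be averaged over conjugation by $K$, which makes it an invariant operator. Hence all derivatives vanish. Since $G$ is connected, analyticity proves Eq. (8).

### 2.3 Evanescent Modes

Now fix $n_1,n_2,n_3$. The eigenvectors with $|z|>1$ span a subspace on which the form $\Sigma$ vanishes. It splits into blocks, one for each $\eta_j$ and each $\zeta_j$. An ordering of the $\eta_j$ and of the $\zeta_j$ defines a flag which is fixed by $\mathcal M$.

By Witt's theorem, the flags of this type form a space $G/P=K/(K\cap P)$, with $P\supset AN$ parabolic. The Levi factor $\Lambda$ of $P$ is a product. One factor is the group $G'$ of the same class which acts on the propagating modes. Each $\eta_j$ contributes $GL(1,\mathbb R)$. Each $\zeta_j$ contributes $GL(2,\mathbb R)$, $GL(1,\mathbb C)$ or $GL(1,\mathbb H)$, for $\beta=1,2,4$ respectively.

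Haar measure on $G=KP$ is the image of $du$ times right Haar measure on $P$. Thus we may write $\mathcal M=ug$, with $u$ Haar-distributed on $K$ and $g\in P$ independent of $u$, where the density of $g$ is that of $\mathcal M$ restricted to $P$. The Levi part $g_\Lambda$ is isotropic in $\Lambda$, and $x(g_\Lambda)=x(\mathcal M)$.

We compare the maps $(u,g)\mapsto ug$ and $(u,g)\mapsto ugu^{-1}$. At $u=1$ their differentials, translated on the right, are

$$Y+dg\,g^{-1}\qquad\text{and}\qquad(1-\mathrm{Ad}\,g)Y+dg\,g^{-1}.$$

Here $Y$ runs over a complement of $\mathfrak k\cap\mathfrak p$ in $\mathfrak k$, which we identify with the quotient $\mathfrak g/\mathfrak p$ of the Lie algebras of $G$ and $P$. The second map covers each matrix once for every flag that it fixes. For a class function $\psi\ge0$ on $\Lambda$, the area formula therefore gives

$$\overline{\sum_{\text{fixed flags}}\psi}\;=\;\overline{\psi(g_\Lambda)\,\big|\det(1-\mathrm{Ad}\,g_\Lambda)_{\mathfrak g/\mathfrak p}\big|}. \tag{9}$$

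On the left, $\psi$ is evaluated on the element of $\Lambda$ induced by $\mathcal M$. We take $\psi$ to be supported on spectra of the prescribed type. The sum then runs exactly over the orderings of the blocks.

Let $\Delta_\Lambda$ and $\rho_\Lambda$ refer to $\Lambda$. Each factor $s(\vartheta)$ of $\Delta/\Delta_\Lambda$ corresponds to one eigenvalue $e^{\pm i\vartheta}$ of $\mathrm{Ad}\,g_\Lambda$ on $\mathfrak g/\mathfrak p$. The product of these eigenvalues has modulus $e^{-2(\rho-\rho_\Lambda)\cdot x}$. The Jacobian in Eq. (9) is thus

$$e^{-(\rho-\rho_\Lambda)\cdot x}\,|\Delta/\Delta_\Lambda|.$$

We next average over $K\cap\Lambda$, factor by factor.

- On $G'$ we use Eq. (8).
- On $GL(1,\mathbb R)$, each sign has probability $1/2$.
- On $GL(1,\mathbb C)$, the phase $\alpha$ is uniform.
- On $GL(1,\mathbb H)=\mathbb R_+\times SU(2)$, the angle has distribution $(2\sin\alpha)^2d\alpha/2\pi$.
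- On $GL(2,\mathbb R)$, write the Iwasawa coordinates as $\xi\pm y$, with Jacobian 2. Non-real eigenvalues require a positive determinant, which has probability $1/2$. Apply Eq. (8) to $SL(2,\mathbb R)$, the case $\beta=n=1$, and add the angles $\pm\alpha$. This gives $e^{-y}\,\mathrm{Re}[\sin\alpha/\sin(\alpha+iy)]\,d\alpha/2\pi$.

On each $GL(1)$ factor, the logarithm of the modulus is the Iwasawa coordinate. In the last two cases, one factor $2\sin\alpha$ cancels against $\Delta_\Lambda$. The exponentials combine to $e^{-\rho\cdot x}$, which turns the density of $x$ into $\mathcal A(x)$. Fubini's theorem applies because $F_x$ is bounded. We have arrived at the following result.

**Theorem 1.** *Let $\mathcal M$ be isotropic as defined in Section 1.1, with $n$ even if $\beta=4$. The joint density of its angles and signs, relative to the measure (5), is*

$$|\Delta(\phi)|\ \mathrm{sgn}\,\Delta(\theta)\int F_x(\theta)\,\mathcal B(x)\,dx. \tag{10}$$

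*Here $\Delta(\theta)$ and $F_x(\theta)$ are formed from the $n_1$ real angles alone, and*

$$\mathcal B(x)=\begin{cases}\displaystyle\int\mathcal A(x,\mathrm{Im}\,\eta,\xi+y,\xi-y)\prod_{j=1}^{n_3}\frac{dy_j}{\sin(\alpha_j+iy_j)},&\beta=1,\\ \mathcal A(x,\xi),&\beta=2,\\ \mathcal A(x,\xi)\prod_j2\sin\alpha_j,&\beta=4.\end{cases}$$

## 3. Correlation Functions

From now on the ensemble has a weight $w$, and $d$ is even.

### 3.1 The Generating Function

Let $\epsilon(\theta,\theta')$ be the average of the function (6), with $x$ and $x'$ drawn independently from $w$. It is antisymmetric, and $\int F_x\prod_jw(x_j)\,dx=\mathrm{Pf}[\epsilon(\theta_i,\theta_j)]$ for even $n_1$.

For $\beta=1$ we extend $\epsilon$ to the half-lines. Put

$$\nu(\theta)=\int\frac{w(x)\,dx}{2\sin(\theta+ix)},\qquad \nu(\eta)=w(\mathrm{Im}\,\eta).$$

If at least one argument is not real, define

$$\epsilon(\phi,\phi')=\mathrm{sgn}(\cos\phi'-\cos\phi)\,\nu(\phi)\nu(\phi').$$

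Let $d\mu=d\theta/2\pi$ on real angles, including a sum over $\sigma$ for $\beta=2$. Let $d\mu=-\frac i2|d\eta|$ on $i\mathbb R_+$ and $d\mu=\frac i2|d\eta|$ on $\pi+i\mathbb R_+$. For the pairs, put $d\omega=-iW\,d\alpha\,d\xi/2\pi$, where for $\beta=1,2,4$ respectively

$$W=\int\frac{w(\xi+y)w(\xi-y)}{\sin(\alpha+iy)}\,dy,\qquad W=w(\xi),\qquad W=2w(\xi)\sin\alpha .$$

The distribution (10) now takes the form

$$\frac{\Delta(\phi)}{\prod_jh_{\rho_j}}\ \mathrm{Pf}[\epsilon(\phi_i,\phi_j)]_{i,j\le n_1+n_2}\ \prod d\mu\prod d\omega. \tag{11}$$

To check this, note that the factors $\pm i$ remove the phases of $s(\zeta-\zeta^*)$ and $s(2\eta)$. The other factors of $\Delta$ which contain a pair have a positive product. For $\beta=1$ there remain the signs of

$$s(\phi_i-\phi_j)s(\phi_i+\phi_j)=2\cos\phi_j-2\cos\phi_i$$

when an $\eta$ is involved. They enter the Pfaffian through Eq. (7): assign to each $\eta$ the value $c=\delta^{\cos\eta}$, and let $\delta\downarrow0$.

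By Vandermonde's formula, $\Delta$ is a constant multiple of $\det[e_a(\phi_j)]$, with the basis

$$\begin{aligned}
&e_k=2\sin k\phi,\quad 1\le k\le n,&&\beta=1,\\
&\sqrt2\sin(m\phi/2),\ \ \sqrt2\cos(m\phi/2),\quad m=1,3,\dots,2n-1,&&\beta=2,\\
&e_0=1,\quad e_k=2\cos k\phi,\quad 1\le k<n,&&\beta=4.
\end{aligned}$$

Write $(e\wedge e')(\phi,\phi')=e(\phi)e'(\phi')-e'(\phi)e(\phi')$. For a bounded function $f$, define

$$B^f_{ab}=\iint\epsilon(\phi,\phi')\,(fe_a)(\phi)\,(fe_b)(\phi')\,d\mu\,d\mu'+\int f(\zeta)\,(e_a\wedge e_b)(\zeta,\zeta^*)\,d\omega .$$

These integrals converge absolutely. At infinity this follows from the decay of $w$. The worst local singularity is $|a\,a'(a+a')|^{-1}$, which is locally integrable on $\mathbb C^2$.

Introduce Grassmann variables $\chi_a$, and put $e=\sum e_a\chi_a$. The determinant is the top coefficient of $\prod_je(\phi_j)$. Integrating Eq. (11) against $\prod f$ and summing over $n_1,n_2,n_3$ gives, up to a constant, the top coefficient of $\exp(\frac12\sum B^f_{ab}\chi_a\chi_b)$. With $B=B^1$, we obtain

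$$\overline{\prod f(\theta_j)\prod f(\eta_j)\prod f(\zeta_j)}=\frac{\mathrm{Pf}\,B^f}{\mathrm{Pf}\,B}. \tag{12}$$

### 3.2 The Matrix $B$

We need the functions

$$D(\phi,\phi')=-\sum_{a,b}(B^{-1})_{ab}\,e_a(\phi)e_b(\phi'),\qquad(\epsilon e_a)(\theta)=\int\epsilon(\theta,\phi)\,e_a(\phi)\,d\mu .$$

For $\beta=2,4$ they follow from

$$\mathcal E(\varphi)=\int\frac{w(x)\,dx}{s(\varphi+2ix)}=\int\frac{w(x)\sin(\varphi/2)\cosh x}{2[\sin^2(\varphi/2)+\sinh^2x]}\,dx. \tag{13}$$

A geometric expansion shows that $\mathcal E$ has the Fourier series $\sum_{m=1,3,\dots}q_m\sin(m\varphi/2)$. We shall also use

$$h_m=q_m+\int_0^\infty2w(\xi)\sinh m\xi\,d\xi. \tag{14}$$

*Unitary class.* Here $\epsilon=\delta_{\sigma,-\sigma'}\mathcal E(\theta-\theta')$. Only the sine and cosine with equal $m$ are coupled in $B$. The two terms of this entry are the two terms of Eq. (14), so it equals $h_m$. Hence

$$D=\sum_{m=1,3}^{2n-1}\frac2{h_m}\sin\frac{m(\phi-\phi')}2,\qquad
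\epsilon\cos\frac{m\theta}2=\frac{q_m}2\sin\frac{m\theta}2,\qquad
\epsilon\sin\frac{m\theta}2=-\frac{q_m}2\cos\frac{m\theta}2. \tag{15}$$

*Symplectic class.* Here $\epsilon=s(\theta-\theta')\mathcal E(\theta+\theta')$, with Fourier series

$$\sum_{k\ge1}q_{2k-1}\big[\cos((k-1)\theta+k\theta')-\cos(k\theta+(k-1)\theta')\big].$$

In the pair term, the integral over $\alpha$ vanishes unless $|a-b|=1$. For $(a,b)=(k-1,k)$ it gives $2w(\xi)\sinh(2k-1)\xi$. Thus $B$ is tridiagonal, and $B_{k-1,k}=h_{2k-1}$ is again split as in Eq. (14).

Put $\tilde e_0=1$ and $\tilde e_{2j}=e_{2j}+(h_{4j-1}/h_{4j-3})\,\tilde e_{2j-2}$. Then $\tilde e_{2j}$ couples only to $e_{2j+1}$. With $q_{-1}=0$,

$$D=\sum_{j=0}^{r-1}\frac{\tilde e_{2j}\wedge e_{2j+1}}{h_{4j+1}},\qquad \epsilon e_k=q_{2k-1}\cos(k-1)\theta-q_{2k+1}\cos(k+1)\theta. \tag{16}$$

*Orthogonal class.* The entries of $B$ depend on $w$ but not on $n$. In Section 2.3, the component of $g_\Lambda$ in a two-channel factor $G'$ is isotropic with the same weight $w$. We may therefore calculate with $n=2$.

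For $k<l$, Weyl's formula shows that $\chi=(e_k\wedge e_l)/\Delta$ is the character of $Sp(4)$ with highest weight $(l-2,k-1)$. Eq. (11) gives $\overline\chi=B_{kl}/h_1h_2$.

By the Cartan–Helgason theorem (Ref. [15], Chapter V), this representation has a $K$-fixed vector exactly when both components of the highest weight are even. In that case $\int_K\chi(ug)\,du=\Phi_{(k,l)}(g)$, and otherwise the integral vanishes. By Eqs. (1) and (2), for $k<l$,

$$B_{kl}=\begin{cases}h_kh_l,&k\text{ odd and }l\text{ even},\\0,&\text{otherwise}.\end{cases}$$

The inverse of this matrix is tridiagonal, and

$$D=\sum_{k=1}^{n-1}\frac{e_k\wedge e_{k+1}}{h_kh_{k+1}}. \tag{17}$$

To find $\epsilon e_k$, write $t_{x,x'}=[\cot a'-\cot\frac{a+a'}2]/(4\sin a)$ and expand both cotangents geometrically. For even $k$, the first gives $q_k\nu(\theta)$, and the half-lines add $(h_k-q_k)\nu(\theta)$. For odd $k$ both contributions vanish. Including the second cotangent, we get

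$$\epsilon e_k=\frac{1+(-1)^k}2\,h_k\,\nu(\theta)-\mathrm{Re}\iint_{x+x'>0}\frac{e^{ik\theta-k(x+x')}}{\sin(\theta+ix)}\,w(x)w(x')\,dx\,dx'. \tag{18}$$

### 3.3 The Kernel

It remains to expand Eq. (12) around $f=1$. This is done in the Appendix and yields our main result.

**Theorem 2.** *Let $\mathcal M$ have weight $w$; in particular, it may describe a DMPK wire, a cavity with ideal contacts, or independent such conductors in series. Let $n$ be even if $\beta=1,4$. For every $k$, the $k$-point correlation function of the real angles, relative to $\prod d\theta_j/2\pi$, is*

$$\mathrm{Pf}\,[\mathcal K(\theta_i,\theta_j)]_{i,j=1}^k,\qquad \mathcal K=\begin{pmatrix}D&\epsilon_2D\\ \epsilon_1D&\epsilon_1\epsilon_2D-\epsilon\end{pmatrix}.$$

*Here $\epsilon_1$ and $\epsilon_2$ denote $\epsilon$ acting on the first and second argument. The ingredients are given by Eq. (15) for $\beta=2$, by Eq. (16) for $\beta=4$, and by Eqs. (17) and (18) for $\beta=1$.*

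## 4. Explicit Results

### 4.1 Number of Propagating Modes

Let $\beta=2$ or $4$. Write the moduli of the eigenvalues as $e^{\pm\xi_j}$, $j=1,\dots,r$, each twice for $\beta=4$. Every two real angles now contribute one value $\xi_j=0$. The number of right-moving Bloch modes is $\mathcal N=\frac\beta2\#\{j:\xi_j=0\}$, and there are $2\mathcal N$ crossings per flux period.

In Eq. (12), take $f(\zeta)=\psi(\xi)$ and $f(\theta)=\sqrt{\psi(0)}$, with $\psi\ge0$ bounded. The matrix $B^f$ has the same pattern as $B$, with each $h_m$ replaced by

$$q_m\psi(0)+\int_0^\infty2\psi(\xi)\,w(\xi)\sinh m\xi\,d\xi .$$

Its Pfaffian is the product of these numbers over $m=\rho_1,\dots,\rho_r$. This proves the following statement.

**Theorem 3.** *Let $\beta=2$, or $\beta=4$ with $n$ even, and let $\mathcal M$ have weight $w$. As an unordered collection, $\xi_1,\dots,\xi_r$ are distributed as independent variables. The $j$-th variable vanishes with probability $p_{\rho_j}$, and on $\xi>0$ it has density $2w(\xi)\sinh(\rho_j\xi)/h_{\rho_j}$. In particular,*

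$$\overline{z^{\mathcal N}}=\prod_{j=1}^r\big[1+(z^{\beta/2}-1)\,p_{\rho_j}\big].$$

For a wire in these two classes, the probability that no level crosses the Fermi energy at any flux is thus

$$\prod_{j=1}^r\mathrm{erf}\big(\rho_j\sqrt{\tau/2}\,\big).$$

In the metallic limit $\tau\to0$, $n^2\tau\to\infty$, the sums over $j$ become integrals. Using $\int_0^\infty\mathrm{erfc}=1/\sqrt\pi$ and $\int_0^\infty\mathrm{erfc}^2=(2-\sqrt2)/\sqrt\pi$, we find

$$\overline{\mathcal N}\sim(2\pi\tau)^{-1/2},\qquad \mathrm{Var}\,\mathcal N/\overline{\mathcal N}\to\tfrac\beta2(\sqrt2-1).$$

The fluctuations are asymptotically Gaussian by Lindeberg's theorem. For $\beta=2$, the mean is $\sqrt{g/\pi}$ in terms of the Drude conductance $g=nl/L$, a square-root law of the kind found in Ref. [4]. The number $2\mathcal N$ of crossings then has variance-to-mean ratio $2(\sqrt2-1)\approx0.828$. This may be compared with the compressibility $0.83$ found numerically for real eigenvalues of pseudo-Hermitian matrices [18].

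For a cavity with $\beta=2,4$, Eq. (4) makes $p_m$ an incomplete beta integral, equal to

$$p_m=2\cdot4^{-n}\sum_{i>n+m/2}\binom{2n}{i}.$$

For $\beta=2$ this gives $\overline{\mathcal N}=n\binom{2n}n4^{-n}$.

### 4.2 Autocorrelation Function and Metallic Limit

Let $\beta=2$. With $\varphi=\theta-\theta'$ and sums over $m=1,3,\dots,2n-1$, Eq. (15) gives

$$\begin{aligned}
\mathcal K_{11}&=\sum\frac2{h_m}\sin\frac{m\varphi}2,\qquad \mathcal K_{12}=-\mathcal K_{21}=\sum p_m\cos\frac{m\varphi}2,\\
\mathcal K_{22}&=\frac12\sum p_mq_m\sin\frac{m\varphi}2-\delta_{\sigma,-\sigma'}\,\mathcal E(\varphi).
\end{aligned} \tag{19}$$

The level current through the Fermi energy is $I(\varphi)=\sum_j\sigma_j\delta(\varphi-\theta_j)$. The only term of the two-point function which depends on the signs is $\delta_{\sigma,-\sigma'}\mathcal K_{11}\mathcal E$. Hence, for $0<|\varphi|<2\pi$,

$$\overline{I(\varphi)I(0)}=-\frac{\mathcal E(\varphi)}{\pi^2}\sum_{m=1,3}^{2n-1}\frac{\sin(m\varphi/2)}{h_m}. \tag{20}$$

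Substituting $\sinh x$ as the variable in Eq. (13) shows that $|\mathcal E|\le\frac\pi2\sup w$ and $\mathcal E(0^\pm)=\pm\frac\pi2w(0)$. Near the origin, the function (20) is therefore

$$-\frac{w(0)}{4\pi}\Big(\sum_m\frac m{h_m}\Big)|\varphi|+o(|\varphi|).$$

For wires and cavities it has a cusp at every length and channel number.

Finally, consider a sequence of ensembles and numbers $\tau\to0$ with $n^2\tau\to\infty$. Put $\hat w(y)=\sqrt\tau\,w(\sqrt\tau y)$, and assume that

$$\sup\hat w\ \text{ stays bounded},\qquad\int e^{ky}\hat w(y)\,dy\to e^{k^2/2}\quad\text{for all real }k. \tag{21}$$

This holds for wires. By Stirling's formula it also holds for cavities, with $\tau=1/2n$.

Set $\varphi=2\sqrt\tau\,b$ and $k=m\sqrt\tau$. Then $\hat w$ converges weakly to the standard normal law. Locally uniformly in $k$, we have $h_m\to e^{k^2/2}$ and $p_m\to p(k)=\mathrm{erfc}(k/\sqrt2)$.

After multiplication by $2\sqrt\tau$, the sums in Eq. (19) are Riemann sums. Their terms are $O(e^{-k})$, since $q_m\le1$ and $h_m\ge e^k\int_1^\infty\hat w$. The function $2\sqrt\tau\,\mathcal E$ is uniformly bounded. For fixed $b\ne0$, its integrand in Eq. (13) is bounded and tends locally uniformly to $b/(b^2+y^2)$. Collecting these results, we have proved the following.

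**Theorem 4.** *For $\beta=2$, any $n$ and any ensemble with weight $w$, the autocorrelation function of the level current is given by Eq. (20). Suppose that $\tau\to0$, $n^2\tau\to\infty$ and Eq. (21) holds. Then the correlation functions of all orders of the points $\theta_j/2\sqrt\tau$, with their signs, converge boundedly at distinct points. Relative to $db/2\pi$, the limit is Pfaffian with kernel*

$$\begin{aligned}
\mathcal K_{11}&=2\int_0^\infty e^{-k^2/2}\sin kb\,dk,\qquad \mathcal K_{12}=-\mathcal K_{21}=\int_0^\infty p(k)\cos kb\,dk,\\
\mathcal K_{22}&=\frac12\int_0^\infty p(k)^2e^{k^2/2}\sin kb\,dk-\delta_{\sigma,-\sigma'}\int\frac{b\,e^{-y^2/2}}{b^2+y^2}\,\frac{dy}{\sqrt{2\pi}},
\end{aligned}$$

*where $b$ is the difference of the two arguments. In particular, the limit is the same for wires and cavities.*

## 5. Summary and Conclusions

We have expressed the eigenvalue distribution of an isotropic transfer matrix in terms of its Abel transform. For wires and cavities this transform factorizes, and the flux spectrum becomes a Pfaffian process. The solution holds at any length and for any number of flux values. In the orthogonal and symplectic classes, with $n$ even, it includes the breaking of time-reversal symmetry by the flux. It requires no solution of the DMPK equation for the transmission eigenvalues.

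The results concern the closed ring at a single energy, and isotropy is an assumption of the model. They do not determine the conductance correlations of the open structure studied in Ref. [1]. For $\beta=1$ and odd $n$, we have given the joint distribution but not the kernel.

## 6. Appendix: Expansion of the Pfaffian

The argument is standard [19]. Put $f=1+\psi$, with $\psi$ supported on the real angles. Then

$$B^f_{ab}=B_{ab}+\int\psi\,(e_a\,\epsilon e_b-e_b\,\epsilon e_a)\,d\mu+\iint\epsilon\,(\psi e_a)(\psi e_b)\,d\mu\,d\mu' .$$

By Eq. (12), the $k$-point function is the coefficient of $\psi_1\cdots\psi_k$ in $\mathrm{Pf}\,B^f/\mathrm{Pf}\,B$ after $\psi\,d\mu$ is replaced by $\sum_i\psi_i\delta_{\theta_i}$.

Let $V$ be the $d\times2k$ matrix $(e_a(\theta_i)\mid\epsilon e_a(\theta_i))$. Write $\psi=\mathrm{diag}(\psi_i)$ and $\epsilon=[\epsilon(\theta_i,\theta_j)]$. Then $B^f=B+VCV^T$, where

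$$C=\begin{pmatrix}\psi\epsilon\psi&\psi\\-\psi&0\end{pmatrix},\qquad C^{-1}=\begin{pmatrix}0&-\psi^{-1}\\ \psi^{-1}&\epsilon\end{pmatrix}.$$

It follows that

$$\frac{\det B^f}{\det B}=\det C\,\det(C^{-1}+V^TB^{-1}V)=\prod_i\psi_i^2\ \det\left[\mathcal K+\begin{pmatrix}0&\psi^{-1}\\-\psi^{-1}&0\end{pmatrix}\right].$$

Order the rows and columns by points and take square roots. The sign is fixed by the value one at $\psi=0$. The coefficient of $\psi_1\cdots\psi_k$ is then $\mathrm{Pf}[\mathcal K(\theta_i,\theta_j)]$, as claimed.
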